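# Multi-slots Online Matching with Hidden Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

High-entropy matching over several slots trades revenue against the diversity of exposure. The existing method needs the attention that each slot receives, although this curve varies between users and is hidden when the page is built. We ask what it costs not to know the curve. A wrong guess can cost a number of nats per impression that is logarithmic in the number of advertisements. We show that the unavoidable cost is a universal constant. It is the logarithm of the optimal constant in a maximal version of Carleman's inequality, and it lies between 0.49 and 0.523. The upper bound is achieved by Tilted Elimination Ranking (TER), which needs one sort and linear further time. Plackett–Luce sampling, the standard way to randomize a ranking, costs exactly one nat in the worst case. Combined with dual descent, these results determine the leading term of the minimax regret under budgets and hidden user-specific curves.

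## 1. Introduction

In multi-slots online matching, users arrive one at a time, and each is shown a ranked list of advertisements that consume limited resources. Lu et al. (2022) add to the revenue $\alpha$ times the entropy of the advertisements' exposures. Their algorithm prices the resources, computes the best exposures by Efficiency Pooling Projection (EPP), and realizes them by Roulette Swapping Allocation (RSA). Both steps use the capacity vector $\mathbf c$, where $c_n$ is the attention paid to slot $n$. This vector is assumed to be known and common to all users.

Without entropy, the ranking step does not need $\mathbf c$, because sorting by price-adjusted revenue is optimal for every non-increasing curve. With a single slot it does not need $\mathbf c$ either, because the softmax is optimal. The dependence comes from having entropy and several slots together. A user who reads only the first slot should see a softmax draw there. A user whose attention decays like the softmax probabilities should see the sorted list, since the lower slots already supply the diversity.

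This paper asks whether one random ranking can serve all such users at once, and how well.

### 1.1. Our Contribution

We compare a ranking that ignores $\mathbf c$ with the optimum that knows it. The loss is the gap in the regularized objective, divided by $\alpha$ and by the total attention. Its unit is nats per impression.

First, we prove that the best worst-case loss $\kappa^*$ is a finite constant, uniformly over the scores and the numbers of slots and advertisements. Theorem 5.3 gives an exact variational formula for it and shows that
$$0.49<\kappa^*<0.523 .$$
We do not obtain a closed form.

Second, we give a simple algorithm, TER, whose loss is below $0.523$ on every input (Theorem 5.1). We also prove that the worst-case loss of Plackett–Luce sampling is exactly $1$ (Theorem 5.2).

Third, we treat $T$ users in random order with $K$ resources, where every user has an arbitrary hidden curve. The regret is at most $0.523\,\alpha$ per impression plus $\mathcal O(\sqrt{KT})$, and no budget is violated. The best possible coefficient in place of $0.523$ is exactly $\kappa^*$ (Theorem 5.5).

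## 2. Related Work

Table 1 compares the ranking methods, with $A$ advertisements and $N$ slots.

Table 1: Worst-case loss in nats per impression.

| Method | Needs $\mathbf c$ | Loss | Ranking time |
|---|---|---|---|
| EPP and RSA (Lu et al., 2022) | Yes | $0$ | $\mathcal O(NA+A\log A)$ |
| The same, with a guessed curve (Section 6) | No | can exceed $\frac12\log A$ | $\mathcal O(NA+A\log A)$ |
| Plackett–Luce (Theorem 5.2) | No | exactly $1$ | $\mathcal O(A\log A)$ |
| TER (Theorem 5.1) | No | $<0.523$ | $\mathcal O(A\log A)$ |
| Any method (Theorem 5.3) | No | $\ge\kappa^*>0.49$ | |

High-entropy matching with one slot is studied by Agrawal et al. (2018) and Balseiro et al. (2020). With a known curve, the multi-slots step is a projection onto a permutahedron (Lim & Wright, 2016), followed by a decomposition into rankings (Kletti et al., 2022). Our handling of budgets follows the dual analyses of Agrawal & Devanur (2015) and Balseiro et al. (2020), and we claim no novelty for that part.

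Unknown position bias is often treated as a fixed parameter to be learned (Grant & Leslie, 2020). Heuss et al. (2022) instead avoid rankings whose exposure cannot be estimated. Neither approach competes with a benchmark that sees a different curve for every user.

Plackett–Luce rankings, which are sampled by sorting scores with Gumbel noise (Kool et al., 2019), are widely used to spread exposure (Diaz et al., 2020; Oosterhuis, 2021). Singh et al. (2026) study the limits of score-based ranking for utility–fairness trade-offs. The closest theoretical result is by Yu (2012), who compares Plackett–Luce and rejective sampling through the relative entropy of their inclusion probabilities. That setting corresponds to slots of equal weight. We know of no earlier dimension-free bound against the optimum that holds for all curves.

Our tools have classical sources. The sampler inside TER is the elimination procedure of Tillé (1996), applied to new weights. Carleman's inequality and its integral form, due to Pólya and Knopp, appear in Hardy et al. (1952). Cochran & Lee (1984) proved the power-weighted version. We need that version with an added running supremum and an explicit constant. Related supremal Hardy operators are treated, up to constant factors, by Gogatishvili et al. (2006). We also use Blackwell's (1953) comparison of dichotomies and an averaging argument in the style of the Hunt–Stein theorem.

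## 3. Problem Formulation

Logarithms are natural. Request $t$ consists of revenues $\mathbf r_t\in\mathbb R_+^A$, consumptions $\mathbf M_t\in\mathbb R_+^{A\times K}$ and a nonzero curve $1\ge c_{t,1}\ge\dots\ge c_{t,A}\ge0$. A page with $N<A$ slots is represented by trailing zeros. We write $|\mathbf c|=\sum_nc_n$.

A random ranking is described by a matrix $\mathbf X$, where $X_{an}$ is the probability that advertisement $a$ occupies slot $n$. These matrices form the set $\mathcal X$ of doubly stochastic matrices. The exposure vector is $\mathbf y=\mathbf X\mathbf c_t$, and it earns
$$R_t(\mathbf y)=\mathbf r_t^\top\mathbf y-\alpha\sum_ay_a\log y_a\ \ge0,$$
where $\alpha>0$. The benchmark is the program of Lu et al. (2022) with user-specific curves:
$$R^*=\max_{\mathbf X_t\in\mathcal X}\Big\{\sum_{t=1}^TR_t(\mathbf X_t\mathbf c_t):\ \sum_{t=1}^T\mathbf M_t^\top\mathbf X_t\mathbf c_t\le T\mathbf B\Big\}.\tag{1}$$

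An online algorithm sees $(\mathbf r_t,\mathbf M_t)$ but not $\mathbf c_t$. It chooses $\mathbf X_t$ and displays a random permutation matrix $\widetilde{\mathbf X}_t$ with that mean. It earns $R_t(\mathbf X_t\mathbf c_t)$ and observes the consumption $\mathbf u_t=\mathbf M_t^\top\widetilde{\mathbf X}_t\mathbf c_t$. It may also return a blank page, which earns and consumes nothing. It must keep $\sum_t\mathbf u_t\le T\mathbf B$. Its regret is $R^*$ minus its expected reward.

### 3.1. The Dual Problem

Fix one request and prices $\boldsymbol\lambda\ge0$, and drop the index $t$. Let $\mathbf p$ be the probability vector with
$$p_a\propto\exp\big((r_a-(\mathbf M\boldsymbol\lambda)_a)/\alpha\big).\tag{2}$$
Write $D(\mathbf y\|\mathbf p)=\sum_ay_a\log(y_a/p_a)$. For $\mathbf y=\mathbf X\mathbf c$,
$$R(\mathbf y)-\boldsymbol\lambda^\top\mathbf M^\top\mathbf y=-\alpha|\mathbf c|\,D\big(\mathbf y/|\mathbf c|\,\big\|\,\mathbf p\big)+\text{a term independent of }\mathbf X.\tag{3}$$
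We may therefore normalize the curve. Let $\mathcal C$ be the set of non-increasing probability vectors.

**Definition 3.1.** For $\mathbf c\in\mathcal C$, let $D^*(\mathbf c)=\min_{\mathbf X\in\mathcal X}D(\mathbf X\mathbf c\|\mathbf p)$. This is the value that EPP attains. The *loss* of $\mathbf X$ and the *optimal worst-case loss* are
$$L(\mathbf X,\mathbf c)=D(\mathbf X\mathbf c\|\mathbf p)-D^*(\mathbf c),\qquad \kappa^*=\sup_{A,\mathbf p}\ \min_{\mathbf X\in\mathcal X}\ \max_{\mathbf c\in\mathcal C}L(\mathbf X,\mathbf c).$$
A *ranking rule* maps each $\mathbf p$ to a matrix in $\mathcal X$. Its worst-case loss is the supremum of $L$ over $A$, $\mathbf p$ and $\mathbf c$.

The minimum and maximum are attained because $L$ is continuous and the sets are compact.

### 3.2. Properties of the Loss

Order the advertisements so that $p_1\ge\dots\ge p_A>0$. Define the tail masses and intervals
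$$z_a=\sum_{b\ge a}p_b,\qquad z_{A+1}=0,\qquad I_a=(z_{a+1},z_a].$$
We identify a vector $\mathbf f$ with the step function equal to $f_a$ on $I_a$, so that $\int_0^1f=\sum_ap_af_a$. The first proposition removes the curve from the problem.

**Proposition 3.2.** *Let $\mathbf J$ be column-stochastic. Suppose that for every positive vector $\mathbf f$ there is a positive non-increasing function $\Gamma$ on $(0,1]$ with*
$$\sum_aJ_{an}\log f_a\le\log\Gamma(z_n)\quad\text{for all }n,\qquad\int_0^1\Gamma\le e^\kappa\int_0^1f.$$
*Then $D(\mathbf J\mathbf c\|\mathbf p)\le D^*(\mathbf c)+\kappa$ for all $\mathbf c\in\mathcal C$.*

Call a column-stochastic matrix *downward* if $J_{an}=0$ for $a<n$. Such a matrix may use an advertisement more than once. The second proposition repairs this at no cost.

**Proposition 3.3.** *For every downward $\mathbf J$ there is $\mathbf X\in\mathcal X$ with $D(\mathbf X\mathbf c\|\mathbf p)\le D(\mathbf J\mathbf c\|\mathbf p)$ for all $\mathbf c\in\mathcal C$.*

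One way to build a downward matrix is to multiply $z_n$ by a random factor $V\le1$, and give slot $n$ to the advertisement whose interval contains $Vz_n$. This leads to the following constant.

**Definition 3.4.** For a random variable $V\in(0,1]$, put
$$G_Vf(z)=\exp\mathbb E\log f(Vz),\qquad\overline G_Vf(z)=\sup_{z\le z'\le1}G_Vf(z').$$
Let $\Lambda(V)\in[1,\infty]$ be the least constant such that
$$\int_0^1\overline G_Vf\le\Lambda(V)\int_0^1f\tag{4}$$
for all piecewise continuous $f$ on $[0,1]$ that are bounded away from $0$ and $\infty$.

It suffices to check (4) on step functions, or on continuous functions. Indeed, $\overline G_Vf$ is monotone in $f$, and either class approximates $f$ from above in $L^1$.

**Proposition 3.5.** *Let $V$ have density $\theta v^{\theta-1}$, where $\theta\ge1$. If $\ell>0$ and $(1+\ell)e^{-\ell}\le e^{1-1/\theta}/\theta$, then*
$$\log\Lambda(V)\le\ell-\log(1+\ell-1/\theta).$$
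*In particular, $\log\Lambda(V)\le1$ for $\theta=1$, and $\log\Lambda(V)<0.523$ for $\theta=11/5$.*

Proofs of the three propositions are in Appendices A–C.

**Remark 3.6.** Without the supremum, the best constant for this density is $e^{1/\theta}$ (Cochran & Lee, 1984), which improves as $\theta$ grows. The supremum accounts for users whose attention stops abruptly, and it makes a finite $\theta$ preferable.

## 4. Multi-Slots Online Algorithm

Algorithm 1 ranks without reference to $\mathbf c_t$ and updates the prices from the observed consumption. The bounds $F,\overline m,\underline b$ are defined in Assumption 5.4.

> **Algorithm 1: Dual descent with hidden curves**
>
> **Input:** a ranking rule, a step-size $\eta$, the set $\Omega=\{\boldsymbol\lambda\ge0:\|\boldsymbol\lambda\|_1\le F/\underline b\}$, and $\boldsymbol\lambda_1=\mathbf 0$.
>
> For $t=1,\dots,T$:
> 1. If some resource has less than $\overline m$ left, return blank pages from now on.
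> 2. Compute $\mathbf p$ by (2) at prices $\boldsymbol\lambda_t$.
> 3. Display a ranking drawn by the rule, and observe $\mathbf u_t$.
> 4. Set $\boldsymbol\lambda_{t+1}=\mathrm{Proj}_\Omega\big(\boldsymbol\lambda_t+\eta(\mathbf u_t-\mathbf B)\big)$.

**Tilted Elimination Ranking.** Algorithm 2 tilts the softmax towards the better advertisements by raising its tail masses to a power $\theta\ge1$. For $\theta=2$, the tilted weights are the law of the better of two softmax draws. The algorithm then fills the page from the bottom, so that each top-$k$ set has inclusion probabilities proportional to these weights, capped at one.

> **Algorithm 2: Tilted Elimination Ranking (TER)**
>
> **Input:** $\mathbf p$ and $\theta$ (by default $11/5$).
>
> 1. Sort $\mathbf p$ and set $w_a=z_a^\theta-z_{a+1}^\theta$.
> 2. For $k=0,\dots,A$, find the least $\tau_k\ge0$ with $\sum_a\min\{1,w_a\tau_k\}=k$. Write $x_a^k=\min\{1,w_a\tau_k\}$.
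> 3. Start with $\mathbb S_A=\{1,\dots,A\}$. For $k=A,\dots,1$, choose $a\in\mathbb S_k$ with probability $1-x_a^{k-1}/x_a^k$, put it in slot $k$, and set $\mathbb S_{k-1}=\mathbb S_k\setminus\{a\}$.

**Proposition 4.1.** *The probabilities in step 3 sum to one. The law of the advertisement in slot $n$ is a mixture of the distributions $\big(w_a\mathbb I(a\ge m)/z_m^\theta\big)_a$ with $m\le n$.*

The proof is in Appendix D.

### 4.1. Time Complexity

After sorting, the weights are non-increasing, and one sweep through the breakpoints $1/w_a$ finds every $\tau_k$. In round $k$ of step 3, advertisements with $x_a^{k-1}=1$ cannot be chosen. Those with $x_a^k<1$ all have the same probability and are kept in an array. Only those with $x_a^{k-1}<1=x_a^k$ are examined individually, and this happens once per advertisement. TER therefore takes one sort and $\mathcal O(A)$ further operations.

## 5. Regret Analysis

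We first analyze two ranking rules, then the optimal loss, and finally the regret.

### 5.1. The Loss of TER and of Plackett–Luce

**Theorem 5.1.** *The worst-case loss of TER with $\theta=11/5$ is less than $0.523$.*

*Proof.* Let $V$ have density $\theta v^{\theta-1}$. For a positive vector $\mathbf f$,
$$z_m^{-\theta}\sum_{a\ge m}w_a\log f_a=\log G_Vf(z_m).$$
Since $z_m\ge z_n$ for $m\le n$, Proposition 4.1 gives $\sum_aX_{an}\log f_a\le\log\overline G_Vf(z_n)$. Apply Proposition 3.2 with $\Gamma=\overline G_Vf$, and then Proposition 3.5. ∎

The Plackett–Luce rule fills the slots from the top. It draws each advertisement from those remaining, with probability proportional to $p_a$.

**Theorem 5.2.** *The worst-case loss of the Plackett–Luce rule equals $1$.*

*Proof sketch.* The advertisements still available at slot $n$ have mass at least $z_n$. After rearranging $f$, Proposition 3.2 reduces the upper bound to the Pólya–Knopp inequality. Conversely, a smaller loss would beat the constant $e$ in Carleman's inequality on its extremal sequences. The full proof is in Appendix F.

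### 5.2. The Optimal Loss

**Theorem 5.3.** *The optimal worst-case loss is*
$$\kappa^*=\min_V\log\Lambda(V),$$
*where $V$ ranges over random variables in $(0,1]$. Moreover, $0.49<\kappa^*<0.523$.*

*Proof sketch.* Propositions 3.2 and 3.3 turn every $V$ into a ranking rule. For the converse, we group advertisements into classes of rapidly growing size. On such inputs every ranking is nearly downward, and averaging an optimal ranking over scales produces a single factor $V$. The numerical lower bound comes from one test function that works against all $V$. The full proof is in Appendices E and G.

### 5.3. Regret Bound

**Assumption 5.4.**

(i) The triples $(\mathbf r_t,\mathbf M_t,\mathbf c_t)$ are fixed in advance and arrive in uniformly random order. Problem (1) is feasible.

(ii) For every request and every $\mathbf X\in\mathcal X$, we have $R_t(\mathbf X\mathbf c_t)\le F$ and $\|\mathbf M_t^\top\mathbf X\mathbf c_t\|_\infty\le\overline m$.

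(iii) For every resource $k$, we have $0<\underline b\le B_k\le\overline m$.

**Theorem 5.5.**

*(a) Under Assumption 5.4, run Algorithm 1 with a rule of worst-case loss at most $\kappa$ and with $\eta=F/(\underline b\,\overline m\sqrt{KT})$. No budget is exceeded, and*
$$\mathrm{Regret}\le\kappa\alpha\sum_{t=1}^T|\mathbf c_t|+\frac{4F\overline m}{\underline b}\sqrt{KT}.$$
*One can take $\kappa=0.523$ with TER, and $\kappa=\kappa^*$ with an optimal rule.*

*(b) Let $\kappa<\kappa^*$ and $\alpha>0$. There is a finite set of request types, all with $\mathbf M=\mathbf 0$, with the following property. For every $T$ and every online algorithm, some random-order instance made of these types has regret at least $\kappa\alpha\sum_t|\mathbf c_t|$. This holds even if each $\mathbf c_t$ is revealed after round $t$.*

*Proof sketch.* By (3), the rule maximizes each round's Lagrangian up to $\kappa\alpha|\mathbf c_t|$. This error passes additively through the dual analysis. Part (b) draws the curves independently from a least favorable distribution. The full proof is in Appendix H.

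## 6. Examples

We report no experiments. Two exact calculations illustrate the results.

**A wrong curve.** Let $N=A$ and $p_a\propto a^{-1/2}$. Suppose EPP is given the curve $\hat c_n\propto n^{-1/2}$, one of the models of Lu et al. (2022). After normalization $\hat{\mathbf c}=\mathbf p$. The entries are distinct, so the sorted list is the only optimal ranking. If the user reads only the first slot, the loss is
$$\log(1/p_1)=\log\sum_{a=1}^Aa^{-1/2}>\tfrac12\log A\qquad(A\ge2).$$
For $A=100$ this is about $2.9$ nats.

**The cost of hedging.** Again let the user read only the first slot, now with arbitrary $\mathbf p$. Plackett–Luce loses nothing. TER loses $D(\mathbf w\|\mathbf p)$, which by Jensen's inequality is at most $\log\theta-1+1/\theta<0.25$. Thus TER improves the worst case but is not better on every input.

## 7. Conclusion

High-entropy multi-slots matching can be run without knowing the position bias, at a worst-case cost of about $\alpha/2$ per impression. Plackett–Luce sampling pays about twice this amount. Two questions remain. We do not know the minimizer in Theorem 5.3, or the value of $\kappa^*$ within the stated interval. Also, our hard instances use very many slots, so smaller constants may hold for short pages.

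## References

Agrawal, S. and Devanur, N. R. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

Agrawal, S., Zadimoghaddam, M., and Mirrokni, V. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

Balseiro, S., Lu, H., and Mirrokni, V. Dual mirror descent for online allocation problems. In *ICML*, 2020.

Blackwell, D. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

Cochran, J. A. and Lee, C.-S. Inequalities related to Hardy's and Heinig's. *Mathematical Proceedings of the Cambridge Philosophical Society*, 96:1–7, 1984.

Diaz, F., Mitra, B., Ekstrand, M. D., Biega, A. J., and Carterette, B. Evaluating stochastic rankings with expected exposure. In *CIKM*, 2020.

Gogatishvili, A., Opic, B., and Pick, L. Weighted inequalities for Hardy-type operators involving suprema. *Collectanea Mathematica*, 57, 2006.

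Grant, J. A. and Leslie, D. S. Learning to rank under multinomial logit choice. arXiv:2009.03207, 2020.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

Heuss, M., Sarvi, F., and de Rijke, M. Fairness of exposure in light of incomplete exposure estimation. In *SIGIR*, 2022.

Kletti, T., Renders, J.-M., and Loiseau, P. Introducing the Expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. In *WSDM*, 2022.

Kool, W., van Hoof, H., and Welling, M. Stochastic beams and where to find them: The Gumbel-top-k trick for sampling sequences without replacement. In *ICML*, 2019.

Lim, C. H. and Wright, S. J. Efficient Bregman projections onto the permutahedron and related polytopes. In *AISTATS*, 2016.

Lu, X., Wu, Q., and Zhong, W. Multi-slots online matching with high entropy. In *ICML*, 2022.

Marshall, A. W., Olkin, I., and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

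Oosterhuis, H. Computationally efficient optimization of Plackett-Luce ranking models for relevance and fairness. In *SIGIR*, 2021.

Singh, S., Kash, I. A., and Ohannessian, M. I. Scoring is not enough: Addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369, 2026.

Tillé, Y. An elimination procedure for unequal probability sampling without replacement. *Biometrika*, 83:238–241, 1996.

Yu, Y. On the inclusion probabilities in some unequal probability sampling plans without replacement. *Bernoulli*, 18:279–289, 2012.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A. Proof of Proposition 3.2

For a probability vector $\mathbf y$ and a positive vector $\boldsymbol\phi$, nonnegativity of relative entropy gives
$$D(\mathbf y\|\mathbf p)\ge\sum_ay_a\log\phi_a-\log\sum_ap_a\phi_a.\tag{5}$$

Let $\mathbf y=\mathbf J\mathbf c$ and $f_a=y_a/p_a+\varepsilon$. Take the corresponding $\Gamma$, and set $\phi_n=\Gamma(z_n)$. Then
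$$D(\mathbf y\|\mathbf p)\le\sum_ay_a\log f_a\le\sum_nc_n\log\phi_n.$$
Since $\Gamma\ge\phi_n$ on $I_n$, we also have $\sum_np_n\phi_n\le e^\kappa(1+\varepsilon)$.

The sequence $\phi_n$ is non-decreasing and $c_n$ is non-increasing. By the rearrangement inequality, $\sum_a(\mathbf X\mathbf c)_a\log\phi_a\ge\sum_nc_n\log\phi_n$ for every permutation matrix $\mathbf X$, and hence for every $\mathbf X\in\mathcal X$. So (5) yields
$$D^*(\mathbf c)\ge\sum_nc_n\log\phi_n-\kappa-\log(1+\varepsilon).$$
Combine the two displays and let $\varepsilon\to0$. ∎

## B. Proof of Proposition 3.3

We use the following theorem (Blackwell, 1953; see also Marshall et al., 2011, Section 14.B). Let $\mathbf p$ be a positive probability vector, and let $\mathbf g,\mathbf h$ be nonnegative vectors with equal sums. If
$$\sum_a(g_a-sp_a)_+\ge\sum_a(h_a-sp_a)_+\quad\text{for all }s\ge0,$$
then some column-stochastic matrix $\mathbf S$ satisfies $\mathbf S\mathbf p=\mathbf p$ and $\mathbf S\mathbf g=\mathbf h$.

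Take $\mathbf g=\mathbf J\mathbf 1$ and $\mathbf h=\mathbf 1$. Both sum to $A$. Because $\mathbf J$ is downward, $\sum_{a\ge m}g_a\ge A-m+1$ for every $m$. Because $\mathbf p$ is sorted, $\{a:sp_a<1\}$ has the form $\{a\ge m\}$, possibly empty. Therefore
$$\sum_a(1-sp_a)_+=\sum_{a\ge m}(1-sp_a)\le\sum_{a\ge m}(g_a-sp_a)\le\sum_a(g_a-sp_a)_+ .$$

So $\mathbf S$ exists. The matrix $\mathbf X=\mathbf S\mathbf J$ is column-stochastic and satisfies $\mathbf X\mathbf 1=\mathbf 1$. By the data processing inequality,
$$D(\mathbf X\mathbf c\|\mathbf p)=D(\mathbf S\mathbf J\mathbf c\|\mathbf S\mathbf p)\le D(\mathbf J\mathbf c\|\mathbf p).\qquad∎$$

## C. Proof of Proposition 3.5

Let $f$ be a positive step function, and write $G=G_Vf$ and $\overline G=\overline G_Vf$. Then
$$\log G(z)=\theta z^{-\theta}\int_0^zu^{\theta-1}\log f(u)\,du.$$
The function $G$ is constant near $0$ and Lipschitz on $[0,1]$, so $\overline G$ is Lipschitz too. Differentiation gives $f=G\exp\big(zG'/(\theta G)\big)$ almost everywhere. Since $e^x\ge e^b(1-b+x)$ for every real $b$,
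$$f\ge e^b\big[(1-b)G+zG'/\theta\big].\tag{6}$$
We use one value of $b$ on the open set $O=\{z\in(0,1):G(z)<\overline G(z)\}$ and another outside it.

*On $O$.* Let $(s,s')$ be a component of $O$. On it, $\overline G$ is constant and equal to $G(s')$, and $G(s)\le G(s')$. Put $\rho=e^{1-1/\theta}/\theta$. With $b=1-1/\theta$, inequality (6) reads $f\ge\rho\,(zG)'$. Hence
$$\int_s^{s'}f\ge\rho\big(s'G(s')-sG(s)\big)\ge\rho\int_s^{s'}\overline G\ge e^{-\ell}\int_s^{s'}\big[(1+\ell)\overline G+z\overline G'/\theta\big].$$
The last step uses the hypothesis on $\ell$ and the fact that $\overline G'=0$ here.

*Outside $O$.* Here $G=\overline G$, and $G'=\overline G'$ almost everywhere. Taking $b=-\ell$ in (6) gives $f\ge e^{-\ell}[(1+\ell)\overline G+z\overline G'/\theta]$.

Add the two parts and use $\int_0^1z\overline G'=\overline G(1)-\int_0^1\overline G\ge-\int_0^1\overline G$. This gives
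$$\int_0^1f\ge e^{-\ell}(1+\ell-1/\theta)\int_0^1\overline G,$$
which is the general bound.

For $\theta=1$, take $\ell=1$. For $\theta=11/5$, take $\ell=0.87$. The hypothesis holds because
$$1.87e^{-0.87}<0.7835<0.7842<\tfrac5{11}e^{6/11},$$
and the bound is $0.87-\log(1.87-\frac5{11})<0.5226$. ∎

## D. Proof of Proposition 4.1

The weight $w_a$ equals $p_a$ times the average of $\theta u^{\theta-1}$ over $I_a$. Both factors are non-increasing in $a$, so $w_1\ge\dots\ge w_A>0$.

Consider round $k$, and suppose exactly $j$ advertisements have $x_a^k=1$. These are $1,\dots,j$. They had removal probability zero in all earlier rounds, so they belong to $\mathbb S_k$. The other $k-j$ members of $\mathbb S_k$ have $x_a^{k-1}/x_a^k=\tau_{k-1}/\tau_k$. Since $\sum_{a>j}w_a\tau_k=k-j$,
$$\sum_{a\in\mathbb S_k}\frac{x_a^{k-1}}{x_a^k}=\sum_{a\le j}x_a^{k-1}+\sum_{a>j}w_a\tau_{k-1}=k-1.$$
Thus the removal probabilities, which are nonnegative, sum to one.

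Backward induction gives $\mathbb P(a\in\mathbb S_k)=x_a^k$. Therefore
$$X_{an}=x_a^n-x_a^{n-1}=\int_{\tau_{n-1}}^{\tau_n}w_a\,\mathbb I(w_a\tau<1)\,d\tau.$$
For $\tau<\tau_n$, fewer than $n$ advertisements have $w_a\tau\ge1$. So $\{a:w_a\tau<1\}=\{a\ge m\}$ for some $m\le n$. Column $n$ is thus a nonnegative combination of the stated distributions. It sums to one, so it is a mixture of them. ∎

## E. Instances with Rapidly Growing Classes

Both lower bounds use the following construction. Fix a positive probability vector $\mathbf P=(P_0,\dots,P_m)$ and a large integer $d$. Split the indices into consecutive classes $\mathbb B_0,\dots,\mathbb B_m$ of sizes $n_j=d^j$. The same classes are used for advertisements and for slots. Set $p_a=P_j/n_j$ for $a\in\mathbb B_j$. For large $d$, this vector is non-increasing.

Given a ranking $\mathbf X^{(d)}$ for this instance, define the column-stochastic matrix
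$$J^{(d)}_{li}=\frac1{n_i}\sum_{a\in\mathbb B_l,\ n\in\mathbb B_i}X^{(d)}_{an}.$$

**Lemma E.1.** *Suppose $L(\mathbf X^{(d)},\mathbf c)\le\kappa$ for all $\mathbf c\in\mathcal C$ and all large $d$. Then every limit point $\mathbf J$ of $\mathbf J^{(d)}$ is downward, and for all positive $f_0,\dots,f_m$,*
$$\sum_jP_j\max_{i\le j}\exp\Big(\sum_lJ_{li}\log f_l\Big)\le e^\kappa\sum_jP_jf_j.\tag{7}$$

*Proof.* The rows of $\mathbf X^{(d)}$ sum to one, so $J^{(d)}_{li}\le n_l/n_i$. This tends to zero for $l<i$, so $\mathbf J$ is downward.

Let $\boldsymbol\gamma$ be a positive probability vector on the classes, and put $c_n=\gamma_i/n_i$ for $n\in\mathbb B_i$. For large $d$ we have $\mathbf c\in\mathcal C$. By data processing,
$$D(\mathbf X^{(d)}\mathbf c\|\mathbf p)\ge D(\mathbf J^{(d)}\boldsymbol\gamma\|\mathbf P).$$

Next we bound the benchmark. Let $\mathbf Q$ be a downward matrix on the classes with positive diagonal. Define a symmetric matrix $\mathbf Y$ by
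$$Y_{li}=Y_{il}=Q_{li}n_i\quad(l>i),\qquad Y_{ii}=Q_{ii}n_i-\sum_{l<i}Q_{il}n_l .$$
For large $d$, its entries are nonnegative. Its $i$-th row sums to $n_i$, and $Y_{li}/n_i\to Q_{li}$ for all $l,i$. The matrix equal to $Y_{li}/(n_ln_i)$ on $\mathbb B_l\times\mathbb B_i$ is therefore doubly stochastic. Its exposures are constant on each class, and their class totals tend to $\mathbf Q\boldsymbol\gamma$. Hence $\limsup_dD^*(\mathbf c)\le D(\mathbf Q\boldsymbol\gamma\|\mathbf P)$, and
$$D(\mathbf J\boldsymbol\gamma\|\mathbf P)\le\kappa+D(\mathbf Q\boldsymbol\gamma\|\mathbf P).\tag{8}$$
By continuity, (8) holds for every probability vector $\boldsymbol\gamma$ and every downward $\mathbf Q$.

Now let $\psi_i=\sum_lJ_{li}\log f_l$, and let $i(j)$ maximize $\psi_i$ over $i\le j$. Denote the left side of (7) by $\Sigma$. Set
$$\pi_j=P_je^{\psi_{i(j)}}/\Sigma,\qquad\gamma_i=\sum_{j:\,i(j)=i}\pi_j.$$
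Since $i(j)\le j$, we have $\boldsymbol\pi=\mathbf Q\boldsymbol\gamma$ for some downward $\mathbf Q$. Direct substitution and (5) give, respectively,
$$D(\boldsymbol\pi\|\mathbf P)=\sum_i\gamma_i\psi_i-\log\Sigma,\qquad D(\mathbf J\boldsymbol\gamma\|\mathbf P)\ge\sum_i\gamma_i\psi_i-\log\sum_jP_jf_j.$$
Inserting these into (8) proves (7). ∎

## F. Proof of Theorem 5.2

**Upper bound.** Let $f^\downarrow$ be the non-increasing rearrangement of the step function $f$, and put
$$\Gamma(z)=\exp\Big(\frac1z\int_0^z\log f^\downarrow\Big).$$
This function is non-increasing, and $\int_0^1\Gamma\le e\int_0^1f$ by Proposition 3.5 with $\theta=1$.

Condition on the advertisements that remain before slot $n$. There are $A-n+1$ of them, so their total mass $s$ is at least $z_n$. The conditional mean of $\log f_a$ at slot $n$ is the average of $\log f$ over a set of measure $s$. It is therefore at most $\log\Gamma(s)\le\log\Gamma(z_n)$. Proposition 3.2 bounds the loss by $1$.

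**Lower bound.** Let $\kappa$ be the worst-case loss. Apply Lemma E.1 to the Plackett–Luce rankings with $P_j=1/(m+1)$.

Fix $l>i$ and a slot in $\mathbb B_i$. Only $o(n_l)$ advertisements have been placed before it, as $d\to\infty$. So, whatever the history, class $l$ retains mass $(1-o(1))/(m+1)$. The classes $i,\dots,m$ together retain mass at most $(m+1-i)/(m+1)$. Averaging over histories and slots gives
$$J^{(d)}_{li}\ge\frac{1-o(1)}{m+1-i}\sum_{j\ge i}J^{(d)}_{ji}.$$
As $\mathbf J$ is downward, it follows that $J_{li}\ge1/(m+1-i)$ for $l>i$.

Take the increasing sequence $f_j=1/(m+1-j)$, and write $k=m+1-i$. Then
$$\sum_lJ_{li}\log f_l=\log f_i+\sum_{l>i}J_{li}\log\frac{f_l}{f_i}\ge\frac1k\sum_{l\ge i}\log f_l=-\frac{\log k!}{k}.$$
Inequality (7) now gives
$$\sum_{k=1}^{m+1}(k!)^{-1/k}\le e^\kappa\sum_{k=1}^{m+1}\frac1k.$$
Since $(k!)^{-1/k}\sim e/k$ and the harmonic series diverges, letting $m\to\infty$ gives $\kappa\ge1$. ∎

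## G. Proof of Theorem 5.3

**Part 1. Every factor gives a ranking rule.** Given $V$, the matrix $J_{an}=\mathbb P(Vz_n\in I_a)$ is downward, and $\sum_aJ_{an}\log f_a=\log G_Vf(z_n)$. Apply Proposition 3.2 with $\Gamma=\overline G_Vf$, and then Proposition 3.3. This gives $\kappa^*\le\log\Lambda(V)$. In particular, $\kappa^*<0.523$.

**Part 2. An optimal rule gives a factor.** In this part we temporarily allow factors in $[0,1]$, so that their laws form a weakly compact set. Fix $q\in(0,1)$, and write
$$S_q(f)=\sum_{j\ge0}(1-q)q^jf(q^j).$$
Apply Lemma E.1 to optimal rankings, with $\kappa=\kappa^*$, $P_j=(1-q)q^j$ for $j<m$, and $P_m=q^m$. Let $V_i$ take the value $q^{l-i}$ with probability $J_{li}$. Along a subsequence of $m\to\infty$, the uniform mixture of the laws of $V_0,\dots,V_m$ converges weakly. Let $V^{(q)}$ have the limiting law.

Let $f$ be positive and continuous on $[0,1]$. Fix $W\ge1$ and a shift $0\le k\le m-W$. In (7), take $f_j=f(q^{j-k})$ for $j\ge k$, and let $f_j\to0$ for $j<k$. The columns $i\ge k$ of $\mathbf J$ do not involve the latter values. Keep the terms with $k\le i\le j<k+W$, and divide by $q^k$:
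$$\sum_{j<W}(1-q)q^j\max_{0\le i\le j}G_{V_{k+i}}f(q^i)\le e^{\kappa^*}\big(S_q(f)+q^W\max f\big).$$

Average this inequality over $k$. The quantity $\log G_Vf(z)$ is linear in the law of $V$, and a maximum of exponentials is convex. By Jensen's inequality, we may replace the law of each $V_{k+i}$ by its average over $k$. For $i<W$, that average is within total variation distance $W/(m+1)$ of the uniform mixture. Let $m\to\infty$ along the subsequence, and then let $W\to\infty$:
$$\sum_{j\ge0}(1-q)q^j\max_{0\le i\le j}G_{V^{(q)}}f(q^i)\le e^{\kappa^*}S_q(f).\tag{9}$$

Now let $q\to1$ along a sequence on which $V^{(q)}$ converges weakly to some $V$. None of these choices depends on $f$. The functions $\log G_{V^{(q)}}f$ share the modulus of continuity of $\log f$ and converge pointwise, so they converge uniformly to $\log G_Vf$. The grid $\{q^j\}$ has mesh $1-q$. Hence (9) tends to
$$\int_0^1\overline G_Vf\le e^{\kappa^*}\int_0^1f.$$

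Finally, choose continuous $f\ge1$ with $\int_0^1f\le2$ and $f(0)$ arbitrarily large. The left side is at least $f(0)^{\mathbb P(V=0)}$, so $\mathbb P(V=0)=0$. Thus $V\in(0,1]$ and $\log\Lambda(V)\le\kappa^*$. Together with Part 1, this proves the formula and shows that the minimum is attained.

**Part 3. The numerical lower bound.** Define a function $f$ and a probability density $g$ on $[0,\infty)$ by
$$f(u)=\begin{cases}\exp\big((5u^{3/2}-1)/2\big),&u\le1,\\u^{-5/3},&u>1,\end{cases}\qquad g(u)=\begin{cases}4/9,&u\le1,\\\frac{10}{27}u^{-5/3},&u>1.\end{cases}$$
Fix any $V$, and write $G=G_Vf$. By rescaling, (4) holds on every interval $[0,s]$. For $s>1$, the running supremum is at least $G(1)$ on $(0,1]$ and at least $G(z)$ on $(1,s]$. Letting $s\to\infty$ gives
$$G(1)+\int_1^\infty G\le\Lambda(V)\int_0^\infty f.$$

Let $U$ have density $g$, independently of $V$, and put $Z=\max\{U,1\}$. The left side equals $\mathbb E[G(Z)/g(U)]$. By Jensen's inequality,
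$$\log\Lambda(V)\ge\mathbb E\log f(VZ)-\mathbb E\log g(U)-\log\int_0^\infty f.\tag{10}$$
Fubini's theorem applies because $|\log f(VZ)|\le2+\frac53\log Z$. We evaluate the three terms in turn.

For fixed $v\in(0,1]$, the events $Z=1$, $1<Z\le1/v$ and $Z>1/v$ contribute to $\mathbb E\log f(vZ)$, respectively,
$$-\tfrac29+\tfrac{10}9v^{3/2},\qquad-\tfrac5{18}(1-v^{2/3})+\tfrac{10}9(v^{2/3}-v^{3/2}),\qquad-\tfrac{25}{18}v^{2/3}.$$
These sum to $-\frac12$ for every $v$. So the first term of (10) is $-\frac12$, whatever the law of $V$.

The second term is
$$-\mathbb E\log g(U)=\tfrac49\log\tfrac94+\tfrac59\big(\log\tfrac{27}{10}+\tfrac52\big)>2.3011.$$

For the third term,
$$\int_0^\infty f=\frac32+e^{-1/2}\sum_{k\ge0}\frac{(5/2)^k}{k!\,(1+3k/2)}.$$
The terms with $k\le8$ sum to less than $3.6304$. The term $k=9$ is below $0.00073$, and each later term is at most a quarter of the one before. So the series is below $3.632$, the integral is below $3.703$, and its logarithm is below $1.3092$.

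Thus $\log\Lambda(V)>-0.5+2.3011-1.3092=0.4919$ for every $V$. ∎

## H. Proof of Theorem 5.5

**Part (a).** One round consumes at most $\overline m$ of each resource, so step 1 protects the budgets. Let $T'$ be the number of rounds served. The event $\{t\le T'\}$ and the prices $\boldsymbol\lambda_t$ are determined before request $t$ arrives.

Fix an optimal solution of (1). Let $R_t^*$ and $\mathbf u_t^*$ be the reward and consumption that it assigns to the request arriving at time $t$. By (3), in every served round,
$$R_t(\mathbf X_t\mathbf c_t)-\boldsymbol\lambda_t^\top\mathbf M_t^\top\mathbf X_t\mathbf c_t\ge R_t^*-\boldsymbol\lambda_t^\top\mathbf u_t^*-\kappa\alpha|\mathbf c_t|.$$
Given the past and the current request, $\mathbf u_t$ has mean $\mathbf M_t^\top\mathbf X_t\mathbf c_t$. The expected reward is therefore at least
$$\mathbb E\sum_{t\le T'}\big[R_t^*-\boldsymbol\lambda_t^\top(\mathbf u_t^*-\mathbf B)\big]+\mathbb E\sum_{t\le T'}\boldsymbol\lambda_t^\top(\mathbf u_t-\mathbf B)-\kappa\alpha\sum_{t=1}^T|\mathbf c_t|.\tag{11}$$
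Write $\Delta=(F\overline m/\underline b)\sqrt{KT}$.

*The first sum.* Given the past, request $t$ is uniform among the $s=T-t+1$ remaining requests. These form a uniformly random $s$-subset of the instance. By the variance bound for sampling without replacement, their average benchmark reward is at expected distance at most $F/(2\sqrt s)$ from $R^*/T$. Likewise, their average benchmark consumption is at expected Euclidean distance at most $\overline m\sqrt K/(2\sqrt s)$ from the overall average, which is at most $\mathbf B$. We have $\|\boldsymbol\lambda_t\|_2\le F/\underline b$ and $\sum_{s\le T}1/(2\sqrt s)\le\sqrt T$. So the first expectation in (11) is at least
$$\frac{R^*}{T}\,\mathbb E[T']-F\sqrt T-\Delta.$$

*The second sum.* We have $\|\mathbf u_t-\mathbf B\|_2^2\le K\overline m^2$. The projected gradient bound (Zinkevich, 2003) gives, for every $\boldsymbol\lambda\in\Omega$,
$$\sum_{t\le T'}(\boldsymbol\lambda-\boldsymbol\lambda_t)^\top(\mathbf u_t-\mathbf B)\le\frac{\|\boldsymbol\lambda\|_2^2}{2\eta}+\frac{\eta K\overline m^2T}2\le\Delta.$$
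If $T'=T$, take $\boldsymbol\lambda=\mathbf 0$. Otherwise, some resource $k$ has been consumed beyond $TB_k-\overline m$, and we take $\boldsymbol\lambda=(F/B_k)\mathbf e_k$. In both cases, the second sum is at least
$$F(T-T')-F\overline m/\underline b-\Delta.$$

Finally, $F\ge R^*/T$, and both $F\sqrt T$ and $F\overline m/\underline b$ are at most $\Delta$. So (11) is at least $R^*-4\Delta-\kappa\alpha\sum_t|\mathbf c_t|$.

**Part (b).** Choose $\mathbf p$ with $\min_{\mathbf X}\max_{\mathbf c}L(\mathbf X,\mathbf c)>\kappa$. The open sets $\{\mathbf X:L(\mathbf X,\mathbf c)>\kappa\}$ cover the compact set $\mathcal X$, so finitely many curves suffice to cover it. The loss is convex in $\mathbf X$. By the minimax theorem, there is a distribution $\mu$ on these curves with
$$\mathbb E_{\mathbf c\sim\mu}L(\mathbf X,\mathbf c)\ge\kappa\quad\text{for all }\mathbf X\in\mathcal X.$$

Give every request the revenues $r_a=\alpha\log(p_a/p_A)$ and zero consumption, and draw the curves independently from $\mu$. Rewards are nonnegative, so we may assume that the algorithm never returns a blank page. Its decision $\mathbf X_t$ is independent of $\mathbf c_t$, even if all earlier curves are revealed. By (3), its expected regret is at least $\kappa\alpha T=\kappa\alpha\sum_t|\mathbf c_t|$.

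Conditional on the multiset of curves, their order is uniformly random. Hence some fixed multiset, presented in random order, gives at least this regret. ∎
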